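\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{The Price of Confidence in Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastani, Bastani, and Chen recently formalized policy learning with algorithms that may abstain but may be wrong with probability at most $\delta$. We study the best sample complexity achievable on each individual instance of their framework, at every confidence level. The benchmark is an algorithm that knows the $k$ treatment effects up to relabeling. We first show that each problem in their hierarchy has one algorithm that matches this benchmark on all instances, up to polylogarithmic factors and an arbitrarily small relative increase in $\delta$. We then determine how sharply the cost of finding an improving policy can depend on $\delta$. Lowering the error probability below $\delta$ multiplies the sample complexity by at most $1+k^{1/4}\delta^{3/2}$, up to logarithms, and this factor is attained. For $\delta\le k^{-1/6}$, an elementary train/test algorithm is therefore nearly optimal on every instance, and the sample complexity has an explicit formula up to logarithms. The exponent $1/6$ is sharp. At fixed $\delta$, moving from $95\%$ to $96\%$ confidence can require $k^{1/4-o(1)}$ times more data. Finally, any label-invariant algorithm that substantially outperforms the train/test algorithm lowers expected welfare on a nearby instance where it usually recommends a policy.
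\end{abstract}

\section{Introduction}

A decision-maker with too little data to learn an optimal policy may still be able to find one that beats the status quo, or to establish that one exists. \citet{BBC} place these tasks in a common framework. There are $k$ types of units, each with an unknown treatment effect. An algorithm may abstain, but on every instance its probability of giving a wrong answer must be at most $\delta$.

Their motivating question is what can be reliably concluded from a limited dataset. Their general bounds are worst-case over large classes of instances, and their lower bound for a specific instance applies only to monotone algorithms. It is thus open how much data a given instance requires, and whether one algorithm can come close to that requirement on all instances.

We show that such an algorithm exists for each of their problems. We also find that the choice of $\delta$ matters in an unusual way. In most of learning theory, confidence costs a logarithmic factor, since one can repeat an algorithm and then vote or validate. For the improving policy problem, both devices can fail. Suppose a treatment slightly helps $96\%$ of the types and harms the rest enough to make the average effect negative. Treating one random type is then an improvement with probability $96\%$. This fact can be certified by pooling all the types, long before any one of them can be classified. However, averaging such policies gives a harmful policy, and each one has too small an effect to pass a test on fresh data. Our main result determines, up to logarithms, the most that a valid algorithm can gain from this or any other strategy.

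\subsection{Related Work}

The closest work is \citet{BBC}, whose model and notion of validity we use. \citet{SSW} and \citet{BBM} learn policies that are likely to pass a test on held-out data, while \citet{CLRS} and \citet{CSJ} combine selection with inference. The cost of holding out data has been studied since \citet{Cox}. \citet{FST} show that splitting is typically inadmissible, and \citet{CLK} compute its asymptotic power in a multiple testing model. We compare a splitting procedure with all valid algorithms, instance by instance. Its learning step is the empirical success rule of \citet{Manski}.

Competing with an oracle that knows the parameters up to order goes back to compound decision theory \citep{HR}. The same benchmark is used in best-arm identification, where moderate and high confidence are known to behave differently \citep{SJR,AKL}. There the correct answer is unique, so voting reduces the error at logarithmic cost. Our argument for instance optimality is related to the counting of profiles by \citet{ADOS}.

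We use several established tools. Moment matching and unbiased polynomial estimators are standard for Gaussian means \citep{CL,WY}. \citet{HNW} compare permutation mixtures with product measures; a simple bound of this kind suffices here. \citet{BVJ} show that the fraction of effects above a threshold can be bounded from below with fewer samples than are needed to identify them, an observation that also underlies our example.

\subsection{Contributions}

First, we construct an instance-optimal algorithm for every symmetric problem in the framework when the effects are bounded, and for the three problems of \citet{BBC} without that restriction (Theorem~\ref{thm:universal}).

Second, we show that the price of confidence for the improving policy problem is $1+k^{1/4}\delta^{3/2}$ up to logarithms (Theorems~\ref{thm:main} and~\ref{thm:cliff}). The main step is a lower bound for every instance and every valid algorithm, with no monotonicity condition.

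Third, we show that large savings over train/test validation entail a loss in expected welfare (Theorem~\ref{thm:harm}). We also show that for arbitrary classes of instances and arbitrary variances, the worst-case price at fixed $\delta$ is $\sqrt{k}$ up to logarithms (Theorem~\ref{thm:general}).

\section{Problem Formulation}

\subsection{Instances and Policies}

An instance is a vector $\tau\in\R^k$ of treatment effects, where $k\ge2$. A dataset of size $n$ consists of $n$ independent draws from $\N(\tau,I)$, the differences between treated and control outcomes for each type. This is the model of \citet{BBC} with equal variances. Their data also contain an independent component that measures baseline outcome levels. We leave these levels unrestricted, so that component can be simulated and we omit it.

A \emph{partial policy} is a pair $w^+,w^-\in[0,1]^k$ with $w^++w^-\le1$. It assigns type $x$ to treatment with probability $w^+_x$, to control with probability $w^-_x$, and otherwise follows the baseline. Up to a factor $1/k$, its \emph{gains} over the two constant baselines are $\langle w^+,\tau\rangle$ and $-\langle w^-,\tau\rangle$. It is \emph{improving} if both gains are positive. An improving policy exists exactly when $\tau$ has entries of both signs, in which case we call $\tau$ \emph{mixed}.

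A policy is \emph{deterministic} if its entries lie in $\{0,1\}$. Theorems~\ref{thm:universal}--\ref{thm:cliff} hold whether or not policies must be deterministic. When randomized policies are allowed, unequal known standard deviations $\sigma_x$ reduce to our model by working with $\tau_x/\sigma_x$ and rescaling the weights.

\subsection{Policy Learning Problems}

A problem is given by a validator $\V(o,\tau)\in\{0,1\}$, which says whether output $o$ is correct for $\tau$. The \emph{optimal policy problem} asks for a best treatment for each type. The \emph{improving policy problem} asks for an improving policy, or for the symbol $0$ if there is none. The \emph{policy existence problem} asks whether $\tau$ is mixed.

A problem is \emph{symmetric} if permutations $\pi$ of the types act on its outputs and $\V(\pi o,\pi\tau)=\V(o,\tau)$. The three problems above are symmetric, as is deciding whether the effects are heterogeneous.

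\subsection{Sample Complexity}

Algorithms may be randomized and may abstain. An algorithm is \emph{$\delta$-valid} if, for every $\tau\in\R^k$, it gives an incorrect output with probability at most $\delta$. It \emph{solves $\tau$ at level $\delta$} if it is $\delta$-valid and abstains on $\tau$ with probability at most $\delta$.

\begin{definition}
The \emph{instance complexity} $n^*_\V(\tau,\delta)$ is the least $n$ for which some algorithm with $n$ samples solves every permutation of $\tau$ at level $\delta$. For the improving policy problem we write $n^*(\tau,\delta)$.
\end{definition}

The algorithm in this definition may be tailored to the exact list of effects. Call an algorithm \emph{invariant} if permuting its input permutes the distribution of its output accordingly. For a symmetric problem, randomly relabeling the types makes any algorithm invariant and preserves validity. Thus $n^*_\V(\tau,\delta)$ is also the least sample size at which an invariant algorithm solves $\tau$ itself.

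Throughout, $0<\beta\le\delta\le1/5$ are two error levels, and
\[
L=\log(8k/\beta),\qquad \Lambda=1+k^{1/4}\delta^{3/2}.
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Theoretical Analysis}\label{sec:results}

\subsection{Instance-Optimal Algorithms}

Our first result says that the benchmark can be met without knowing the effects.

\begin{theorem}\label{thm:universal}
Fix $\varepsilon\in(0,1)$. For every symmetric problem $\V$, every $n$, and every $R\ge1$, there is an algorithm that uses
\[
O_\varepsilon\big(R^2\log^3k+\log(1/\delta)\big)\cdot n
\]
samples and solves, at level $(1+\varepsilon)\delta$, every $\tau$ with $n^*_\V(\tau,\delta)\le n$ and $\sqrt n\|\tau\|_\infty\le R$. For the optimal policy, improving policy, and policy existence problems, $O_\varepsilon(\log^4(k/\delta))\cdot n$ samples suffice with no condition on $\|\tau\|_\infty$.
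\end{theorem}

The proof is in Appendix~\ref{app:universal}. It produces a list of valid algorithms that serves all instances, and selects from the list by observing how often each one abstains. We do not claim that this procedure is computationally efficient.

\subsection{The Price of Confidence}

We now turn to the improving policy problem. Algorithm~\ref{alg:split} first looks for individually significant types. If there are none, it pools all types whose estimated effect has the desired sign and tests that group on fresh data. It runs in linear time and has no tuning parameters.

\begin{algorithm}[t]
\caption{Train/Test Policy Improvement at level $\beta$, with $2n$ samples}\label{alg:split}
\begin{algorithmic}
\State $\hat\tau,\hat\tau'\gets$ the means of the two halves of the data; $\quad t\gets\sqrt{2L/n}$
\For{each sign $s\in\{+,-\}$}
\State $A^s\gets\{x: s\hat\tau_x>t\}$
\If{$A^s=\varnothing$}
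\State $A^s\gets\{x:s\hat\tau_x>0\}$
\State \textbf{abstain} unless $\sum_{x\in A^s}s\hat\tau'_x>t\sqrt{|A^s|}$
\EndIf
\EndFor
\State \textbf{return} $(\mathbf 1_{A^+},\mathbf 1_{A^-})$
\end{algorithmic}
\end{algorithm}

\begin{definition}
For $h>0$, let $S_h=\{x:\tau_x>-h\}$. The scale $h$ is \emph{actionable} for $\tau$ if
\[
\max_x\tau_x\ge h\qquad\text{or}\qquad
\sum_{x\in S_h}\Big(\tau_x+\frac{\tau_x^2}{2h}\Big)>4h\sqrt{L|S_h|}.
\]
Let $H_+(\tau)=\inf\{h^{-2}:h\text{ is actionable for }\tau\}$ and $H(\tau)=\max\{H_+(\tau),H_+(-\tau)\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\tau$ be mixed. Algorithm~\ref{alg:split} solves $\tau$ at level $\beta$ whenever $n>18LH(\tau)$. Moreover,
\[
\frac{cH(\tau)}{L\Lambda}\le n^*(\tau,\delta)\le n^*(\tau,\beta)\le36LH(\tau)+2.
\]
\end{theorem}

Take $\beta=\delta\le k^{-1/6}$. Then $\Lambda\le2$, so Algorithm~\ref{alg:split} is optimal up to $O(L^2)$ on every mixed instance, and $1+H(\tau)$ is the instance complexity up to $O(L)$. The next theorem shows that the factor $\Lambda$ is necessary, and that all of it can be incurred by a small change in the error level.

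\begin{theorem}\label{thm:cliff}
For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all $k$ and $\delta$, some mixed $\tau\in\R^k$ satisfies
\[
n^*(\tau,\delta)\le2\qquad\text{and}\qquad
n^*(\tau,(1-\gamma)\delta)\ge c_\gamma\frac{k^{1/4}\delta^{3/2}}{\log^2k}.
\]
\end{theorem}

\begin{corollary}
If $\beta\le(1-\gamma)\delta$, then for some $c'_\gamma>0$,
\[
\frac{c'_\gamma}{L^2}\big(1+k^{1/4}\delta^{3/2}\big)
\le\sup_{\tau\text{ mixed}}\frac{n^*(\tau,\beta)}{n^*(\tau,\delta)}
\le CL^2\big(1+k^{1/4}\delta^{3/2}\big).
\]
\end{corollary}

To see where the exponents come from, suppose the effects span a range $\Delta$ and have negative mean. A random choice that succeeds with probability $1-\delta$ typically gains at most about $\delta\Delta$. An adversary can spoil it by lowering a $\delta$ fraction of the effects by that amount, which adds variance $\delta^3\Delta^2$. The adversary can then restore the first three moments, leaving a change of order $\delta^3\Delta^4$ in the fourth. Detecting this change requires $n^2\delta^3\Delta^4\gtrsim k^{-1/2}$. Telling individual types apart requires $n\Delta^2\approx1$. The ratio of these sample sizes is $k^{1/4}\delta^{3/2}$. Section~\ref{sec:proofs} gives the proofs.

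\subsection{Expected Welfare}

Theorems~\ref{thm:universal} and~\ref{thm:cliff} show that valid algorithms can use polynomially fewer samples than Algorithm~\ref{alg:split}. A decision-maker may not want these savings.

\begin{theorem}\label{thm:harm}
Suppose an invariant algorithm with deterministic policies solves a mixed instance $\tau$ at level $\delta$ using $n\le cH(\tau)/L$ samples. Then there is $\tau'$ with $\|\tau'-\tau\|_2=0.1/\sqrt n$ on which it returns a policy with probability at least $1/2$, and on which its expected gain over one of the baselines, given that it returns a policy, is negative.
\end{theorem}

The proof is in Appendix~\ref{app:harm}. Thus, among invariant algorithms that never behave this way, Algorithm~\ref{alg:split} is optimal up to $O(L^2)$ at every confidence level.

\subsection{Arbitrary Classes and Variances}

Finally, we consider the model of \citet{BBC} in full, with arbitrary known variances, deterministic policies, and classes of instances that need not be closed under relabeling.

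\begin{theorem}\label{thm:general}
Fix $\delta\le1/10$.
\begin{itemize}
\item[(a)] Any $\delta$-valid algorithm with $n$ samples can be converted into one with $CL^{3/2}\sqrt k\,n$ samples that solves at level $\beta$ every mixed instance that the original solves at level $\delta$.
\item[(b)] For large $k$, there are variances and a class of mixed instances that can be solved at level $\delta$ with one sample, but that requires $c_\delta\sqrt k/\log k$ samples at level $\delta/50$, where $c_\delta>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:general}. Part (b) uses geometrically growing variances.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:cliff}}\label{sec:proofs}

We use $\PP[|Z|>u]\le e^{-u^2/2}$ for a standard Gaussian $Z$, and the helper lemmas in Appendix~\ref{app:helpers}. By sufficiency, an algorithm with $n$ samples may be assumed to observe $Y\sim\N(\theta,I)$, where $\theta=\sqrt n\,\tau$.

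\subsection{Upper Bound in Theorem~\ref{thm:main}}

The event $E=\{\|\hat\tau-\tau\|_\infty\le t\}$ has probability at least $1-\beta/8$. On $E$, every individually significant type has the correct sign. A pooled group with nonpositive gain passes its test with probability at most $e^{-L}$. The error probability is therefore at most $\beta/8+2e^{-L}\le\beta$.

Now let $n>18LH(\tau)$ and consider the sign $+$. There is an actionable $h\ge3t$. If $\max_x\tau_x\ge h$, a significant type is found on $E$. Otherwise $|\tau_x|<h$ on $S_h$. Let $G=\sum_{x\in S_h}\tau_x\mathbf 1(\hat\tau_x>0)$, and let $\Phi$ be the Gaussian distribution function. On $[0,h]$, the function $u\mapsto2\Phi(\sqrt n\,u)-1$ is concave, vanishes at $0$, and exceeds $1/2$ at $h$. Hence
\[
2\E G=\sum_{x\in S_h}\Big(\tau_x+|\tau_x|\big(2\Phi(\sqrt n|\tau_x|)-1\big)\Big)
\ge\sum_{x\in S_h}\Big(\tau_x+\frac{\tau_x^2}{2h}\Big)>4h\sqrt{L|S_h|}.
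\]
By Hoeffding's inequality, $G>h\sqrt{L|S_h|}$ except with probability $e^{-L}$. On $E$, the pooled group $A^+$ lies in $S_h$, so its gain is $G>3t\sqrt{|A^+|}$. It then fails its test with probability at most $e^{-L}$. The sign $-$ is identical, so the algorithm abstains with probability at most $\beta/8+4e^{-L}\le\beta$. \hfill$\square$

\subsection{Lower Bound in Theorem~\ref{thm:main}}

We first show that a centered sum which is usually positive must usually be small.

\begin{lemma}\label{lem:small}
Let $X$ be a sum of independent mean-zero variables, each bounded by $B$ in absolute value. If $\delta<1/32$ and $\PP[X\le0]\le2\delta$, then $\PP[X\le24B\delta\log(1/\delta)]\ge3/4$.
\end{lemma}
\begin{proof}
Let $v=\Var X$. If $v\ge B^2$, then $\E X^4\le3v^2+B^2v\le4v^2$. H\"older's inequality gives $\E X_-=\E|X|/2\ge\sqrt v/4$, and Cauchy--Schwarz gives $\PP[X\le0]\ge1/16$, a contradiction. So $v<B^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E e^{-X/B}\le e$. Therefore
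\[
\E X_+=\E X_-\le B\int_0^\infty\min\{2\delta,e^{1-u}\}\,du\le6B\delta\log(1/\delta),
\]
and Markov's inequality finishes the proof.
\end{proof}

We fix a large absolute constant $K$ and then a sufficiently small absolute constant $\kappa$. Suppose $\A$ solves all permutations of $\tau$ at level $\delta$ with $n<\kappa H(\tau)/(L\Lambda)$ samples. We will construct a prior under which $\A$ errs with probability greater than $\delta$, contradicting validity.

\paragraph{Reduction to independent effects.}
By symmetry, assume $H(\tau)=H_+(\tau)$. Set $\eta^2=\kappa/(L\Lambda)$ and $h=\eta/\sqrt n$. Then $h^{-2}<H_+(\tau)$, so $h$ is not actionable. Let $S=S_h$ and $m=|S|\ge1$. The entries of $\theta$ lie in $(-\eta,\eta)$ on $S$ and are at most $-\eta$ elsewhere. We keep the entries outside $S$ fixed throughout.

Let $\bar\theta$ and $\sigma^2$ be the mean and variance of the entries on $S$. Let $U=\theta_x-\bar\theta$ for a uniformly random $x\in S$, so that $|U|\le2\eta$ and $\sigma\le\eta$. Because $h$ is not actionable,
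\begin{equation}\label{eq:drift}
\mu:=\bar\theta-4\eta\sqrt{L/m}\le-\frac{\sigma^2}{2\eta}.
\end{equation}
Under a random permutation of the entries on $S$, $\A$ returns a policy with probability at least $1-2\delta\ge0.6$. Subtracting $4\eta\sqrt{L/m}$ from these entries changes the law of $Y$ by at most $2\eta\sqrt L$ in total variation. By Lemma~\ref{lem:perm}, replacing them by independent copies of $\mu+U$ changes it by at most another $2\eta\sqrt L$. The total change is at most $4\sqrt\kappa$.

\paragraph{Matching three moments.}
For $b>0$ and $|z|\le2b^3$, let $W(z,b)$ equal $2b\operatorname{sign}(z)$ with probability $|z|/(6b^3)$, equal $-b\operatorname{sign}(z)$ with twice that probability, and equal $0$ otherwise. Its first three moments are $0$, $|z|/b$, and $z$.

Put $\ell=\log(1/\delta)\in[1,L]$ and $s^2=K\delta^3\ell^2\eta^2$. We construct $U'$ with the same first three moments as $U$, such that
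\begin{equation}\label{eq:moments}
\sum_{j\ge4}\frac{(\E U'^j-\E U^j)^2}{j!}\le Cs^4\eta^4.
\end{equation}
In each case, the components of $U'$ are independent.

\emph{Case 1: $\sigma\le s$.} Let $W=W(\E U^3,1600\eta)$, so that $\Var W\le\sigma^2/800$. Set $U'=W+\rho Z$, where $Z$ is standard Gaussian and $\rho^2=\sigma^2-\Var W$. Three moments match. For $j\ge4$, both $|\E U^j|$ and $|\E U'^j|$ are at most $\sigma^2(C\eta)^{j-2}j^{j/2}$. Since $j^j\le e^jj!$ and $\eta$ is small, \eqref{eq:moments} follows.

\emph{Case 2: $\sigma>s$.} Since $\sigma\le\eta$, we have $\delta^3\le1/K$. Set
\[
q=17\delta,\qquad a=528\,\delta\ell\eta,\qquad \xi=a(q-J),\qquad J\sim\text{Bernoulli}(q).
\]
For large $K$ we have $q\le1/8$, $a\le\eta$, and $v:=\Var\xi\le s^2/3$. For $\alpha\in[0,1]$, let
\[
U'=IU+W+\xi,\qquad I\sim\text{Bernoulli}(1-\alpha),\qquad W=W(\alpha\E U^3-\E\xi^3,4\eta).
\]
The first and third moments match for every $\alpha$, and $\Var W\le\alpha\sigma^2/2+v/4$. The variances match when $\alpha\sigma^2-\Var W=v$. The left side is at most $0$ at $\alpha=0$ and exceeds $v$ at $\alpha=3v/\sigma^2\le1$. By continuity, some $\alpha$ between these values works. For this choice, $|U'|\le11\eta$ and $\Var(W+\xi)=\alpha\sigma^2\le s^2$. A second-order Taylor expansion in the mean-zero variable $W+\xi$ gives
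\[
|\E U'^j-\E U^j|\le\alpha|\E U^j|+\binom j2(11\eta)^{j-2}s^2\le j^2s^2(11\eta)^{j-2},
\]
which implies \eqref{eq:moments}.

Now draw $\theta'_x=\mu+U'_x$ independently for $x\in S$. By Lemma~\ref{lem:moments}, the KL divergence of the resulting data law from the one generated by $\mu+U$ is at most
\[
Cks^4\eta^4=CK^2k\delta^6\ell^4\eta^8\le CK^2\kappa^4.
\]
Let $\lambda=4\sqrt L$, and call $Y$ \emph{typical} if $|Y_x-\mu|\le\lambda$ for all $x\in S$. Under our prior, this fails with probability at most $ke^{-9L/4}<0.01$. By Pinsker's inequality, for small $\kappa$,
\begin{equation}\label{eq:half}
\PP[Y\text{ is typical and }\A\text{ returns a policy}]\ge1/2.
\end{equation}

\paragraph{Every policy fails too often.}
Fix a typical $Y$ and any policy, and let $w$ be the restriction of $w^+$ to $S$. The effects outside $S$ are negative, so the policy is wrong whenever $\langle w,\theta'_S\rangle\le0$. We claim that
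\begin{equation}\label{eq:post}
\PP[\langle w,\theta'_S\rangle\le0\mid Y]>2\delta.
\end{equation}
Together with \eqref{eq:half}, this gives the contradiction. The claim is immediate if $w=0$, and follows from \eqref{eq:drift} if $\sigma=0$. Otherwise, note that the coordinates are independent given $Y$. Also, $\lambda\eta\le4\sqrt\kappa$ is small, so Lemma~\ref{lem:tilt} applies to the likelihood of any mean-zero variable bounded by $3200\eta$.

\emph{Case 1.} Let $r=\rho^2/(1+\rho^2)\in[\sigma^2/4,\sigma^2]$. Gaussian conditioning gives
\[
\theta'_x=\mu+r(Y_x-\mu)+(1-r)W_x+\sqrt r\,Z'_x,
\]
where $Z'$ is standard Gaussian and independent of $(Y,W)$. By Lemma~\ref{lem:tilt} and \eqref{eq:drift}, $\E[\theta'_x\mid Y]\le\mu+5\lambda\sigma^2\le0$ and $\Var(W_x\mid Y)\le\sigma^2/400$. Thus, given $Y$, the variable $\langle w,\theta'_S\rangle/(\sqrt r\|w\|_2)$ is at most a standard Gaussian plus an independent mean-zero variable of variance at most $0.01$. Since $\Phi$ is $0.4$-Lipschitz, the probability in \eqref{eq:post} is at least $0.46>2\delta$.

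\emph{Case 2.} Rescale and relabel so that $w_1=\|w\|_\infty=1$. Lemma~\ref{lem:tilt} gives $\E[\theta'_x\mid Y]\le\mu+4\lambda\sigma^2\le0$, so
\[
\langle w,\theta'_S\rangle\le X:=\sum_{x\in S}w_x\big(U'_x-\E[U'_x\mid Y]\big).
\]
Suppose that $\PP[X\le0\mid Y]\le2\delta$. Lemma~\ref{lem:small} with $B=22\eta$ gives $\PP[X\le a\mid Y]\ge3/4$. Write $X=U'_1+T$, where $T$ is independent of $U'_1$ given $Y$. Let $\PP_0$ be the law in which $T$ keeps its conditional distribution and $U'_1$ is drawn independently from its prior. By Lemma~\ref{lem:tilt}, this changes probabilities by a factor of at most $2$. Hence
\[
\PP_0[X\le a,\ J_1=0]\ge3/8-q\ge1/4.
\]
Changing $J_1$ from $0$ to $1$ lowers $X$ by exactly $a$, so $\PP_0[X\le0]\ge q/4$. Then $\PP[X\le0\mid Y]\ge q/8>2\delta$, contrary to our supposition. This proves \eqref{eq:post}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cliff}}

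The following lemma uses a cyclic averaging argument in the style of \citet{Katona}.

\begin{lemma}\label{lem:circle}
Let $w\ge0$ sum to $1$, and let $B_x$ be independent Bernoulli variables with means at least $p\in(0,1/2]$. Then $\PP[\sum_xw_xB_x\ge p/2]\ge p$.
\end{lemma}
\begin{proof}
We may assume that all means equal $p$. Place the weights at independent uniform points on a circle of length $1$. The weight of a uniformly placed half-open arc of length $p$ has the law of $\sum_xw_xB_x$. Call such an arc light if its weight is below $p/2$.

Suppose every weighted point lies in a light arc, and take a minimal family of light arcs covering these points. No three of them intersect, since one would lie in the union of the other two. So there are at most $2/p$ of them, and their total weight is below $1$, which is impossible. Hence some point lies in no light arc. The random arc contains that point with probability $p$.
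\end{proof}

If the claimed lower bound is at most $1$, any mixed instance with large enough effects works. Otherwise, taking $c_\gamma$ small ensures that $k$ is large in terms of $\gamma$ and that $\delta\ge k^{-1/6}$. Let $m=k-1$ and $p_0=\delta/(1-\delta)$. Choose $p\in[(1-\gamma/2)p_0,(1-\gamma/3)p_0]$ with $pm$ an integer. For a large constant $K_\gamma$, chosen before $c_\gamma$, set
\[
\Delta^2=\frac{K_\gamma\log k}{k^{1/4}\delta^{3/2}}\le1,\qquad g=\frac{p\Delta}{4}.
\]
The instance has $(1-p)m$ \emph{good} types with effect $g$, $pm$ \emph{bad} types with effect $g-\Delta$, and one extra type with effect $-10\sqrt{\log k}$.

\paragraph{Two samples suffice at level $\delta$.}
Let $A=48/p^2$ and $\psi(u)=u^2(3-2u)+Au^2(1-u)^2$. The identities
\[
\psi(u)=u^2\big(1+2(1-u)+A(1-u)^2\big),\qquad \psi(u)-1=(1-u)^2(Au^2-1-2u)
\]
show that $\psi(u)\ge\mathbf 1(u\ge p/4)$ on $\R$, with equality at $u=0$ and $u=1$. The polynomial $Q(z)=\Delta^4\psi(z/\Delta)/A$ is a nonnegative monic quartic with bounded coefficients. For any $m$ types with arbitrary effects, put
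\[
\Sigma=\sum_xQ(g-\tau_x),\qquad\Sigma_0=\frac{pm\Delta^4}{A}\ge cK_\gamma^2\sqrt k\log^2k.
\]
The fraction of these types with $\tau_x\le0$ is at most $p\Sigma/\Sigma_0$. For the good and bad types of our instance, $\Sigma=\Sigma_0$.

Replacing each monomial in $Q$ by the corresponding Hermite polynomial gives $\hat Q$ with $\E\hat Q(z+Z)=Q(z)$ and
\[
\Var\hat Q(z+Z)=\sum_{j=1}^4\frac{Q^{(j)}(z)^2}{j!}\le C(1+z^6)\le C\big(1+Q(z)^{3/2}\big).
\]
So, from one sample $Y$, the estimate $\hat\Sigma=\sum_x\hat Q(g-Y_x)$ is unbiased with variance at most $C(k+\Sigma^{3/2})$. If $\Sigma\ge\Sigma_0$, Lemma~\ref{lem:chaos} shows that with probability at least $1-1/k$,
\begin{equation}\label{eq:conc}
|\hat\Sigma-\Sigma|\le C\log^2k\,\big(\sqrt k+\Sigma^{3/4}\big)\le\gamma\Sigma/20.
\end{equation}

The algorithm has three steps.
\begin{enumerate}
\item Let $x_0$ be the type with the smallest entry in the first sample. Abstain unless that entry is below $-2\sqrt{\log k}$.
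\item Compute $\hat\Sigma$ for the other types from the second sample. Abstain unless $\hat\Sigma\le(1+\gamma/10)\Sigma_0$.
\item Abstain with probability $\delta-2/k$. Otherwise assign control to $x_0$ and treatment to one uniformly random other type.
\end{enumerate}
On any permutation of our instance, step 1 finds the extra type except with probability $1/k$, and step 2 then passes except with probability $1/k$. So the algorithm abstains with probability at most $\delta$.

On an arbitrary instance, step 1 accepts a type with nonnegative effect with probability at most $1/k$. Condition on the first sample. If $\Sigma\ge(1+\gamma/5)\Sigma_0$, step 2 passes with probability at most $1/k$ by \eqref{eq:conc}. Otherwise, the fraction of nonpositive effects is at most $(1+\gamma/5)p\le(1-\gamma/8)p_0$. The error probability is thus at most
\[
2/k+(1-\delta+2/k)(1-\gamma/8)p_0\le\delta.
\]

\paragraph{Lower bound at level $(1-\gamma)\delta$.}
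Suppose an algorithm solves all permutations at this level with fewer samples than claimed. Then $n\Delta^2\le\zeta^2/\log k$, where $\zeta^2=K_\gamma c_\gamma$ can be made arbitrarily small. Fix the extra type, and make each other type bad independently with probability $p$. By Lemma~\ref{lem:perm}, the algorithm answers with probability at least $1-\delta-2\zeta$.

Except with probability $1/k$, all $m$ types satisfy $|Y_x-\sqrt n\,g|\le3\sqrt{\log k}$. Given such data, the indicators $B_x$ of being bad are independent, with means in $[pe^{-4\zeta},pe^{4\zeta}]\subseteq[p/2,1/2]$. A policy is wrong if $\sum_xw_x^+B_x\ge(p/4)\sum_xw_x^+$, where the sums run over these $m$ types. By Lemma~\ref{lem:circle}, this has conditional probability at least $pe^{-4\zeta}$. The output $0$ is wrong with conditional probability at least $1/2$. Hence the error probability is at least
\[
(1-\delta-2\zeta-1/k)\,e^{-4\zeta}\,(1-\gamma/2)\frac{\delta}{1-\delta}>(1-\gamma)\delta
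\]
for small $c_\gamma$, contradicting validity. \hfill$\square$

\section{Conclusion}

Each problem in the hierarchy of \citet{BBC} has a nearly instance-optimal algorithm. For the improving policy problem, train/test validation is such an algorithm when $k\le\delta^{-6}$. Well beyond that range, valid algorithms can use polynomially less data, but only by accepting a loss in expected welfare on some instances. At conventional error levels this requires a very large number of types, so our results mostly support the simple procedure.

Several questions remain. We have not determined the logarithmic factors, and we do not know an efficient version of Theorem~\ref{thm:universal} for policy improvement at fixed $\delta$. For equal variances and classes that are not closed under relabeling, we locate the worst-case exponent only between $1/4$ and $1/2$.

\appendix

\section{Proofs for Section~\ref{sec:results}}

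\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Set $\zeta=\varepsilon/10$. Divide the data into batches of size $n$, each of which gives an observation from $\N(\theta,I)$. Let $M_\theta$ be the law of such an observation after a uniformly random permutation.

\paragraph{A small partition.}
We partition $[-R,R]^k$ into $N$ cells, with $\log N=O_\varepsilon(R^2\log^3k)$, so that $\TV(M_\theta,M_{\theta'})\le\zeta$ within each cell.

Cut $[-R,R]$ into at most $3R/d$ intervals of length at most $d=\zeta^2/(27R\log(ek))$. Put $\omega=\zeta/(3k)$ and $j_0=\lceil\log_2(1/\omega)\rceil$. For each interval, record how many entries of $\theta$ it contains. Also record their first $j_0$ empirical moments about its midpoint, rounded down to multiples of $\omega$. A cell consists of all vectors with the same record. Then $\log N\le C(R/d)\log^2(1/\omega)$, as required.

Take $\theta,\theta'$ in one cell, relabeled so that corresponding entries lie in the same interval. For each vector, compare permuting the entries within each interval with sampling them independently from that interval's empirical distribution. By Lemma~\ref{lem:perm}, additivity of KL divergence, and Pinsker's inequality, the two data laws are within $\sqrt{3Rd\log(ek)}=\zeta/3$ in total variation.

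In each interval, all moments of $\theta$ and $\theta'$ about the midpoint agree to within $\omega$. For $j\le j_0$ this follows from the record, and for $j>j_0$ both are at most $2^{-j}$ in absolute value. By Lemma~\ref{lem:moments}, the two independent versions are within $k\omega=\zeta/3$. Applying a uniform permutation to all coordinates cannot increase these distances, so $\TV(M_\theta,M_{\theta'})\le\zeta$.

\paragraph{Selecting an algorithm.}
In each cell containing an instance with $n^*_\V\le n$, choose one such instance and an invariant algorithm that solves it at level $\delta$ with one batch. By invariance, this algorithm answers with probability at least $1-\delta-\zeta$ throughout its cell.

Run all these algorithms on the same $\lceil\zeta^{-2}\log(2N/(\zeta\delta))\rceil$ batches. By Hoeffding's inequality, all their answering probabilities are estimated to within $\zeta$, except with probability $\zeta\delta$. Select the algorithm with the largest estimate, and abstain if that estimate is below $1-\delta-2\zeta$. Next, abstain with probability $\delta$. Otherwise, run the selected algorithm on $\lceil\log_2(1/(\zeta\delta))\rceil$ fresh batches and return its first answer, if there is one.

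When the estimates are accurate, an accepted algorithm answers with probability at least $1-\delta-3\zeta\ge1/2$. Each run errs with probability at most $\delta$. On every instance, the total error probability is therefore at most
\[
\zeta\delta+\frac{(1-\delta)\delta}{1-\delta-3\zeta}\le(1+7\zeta)\delta.
\]
On the instances in the theorem, the abstention probability is at most $(1+2\zeta)\delta$.

\paragraph{Removing the bound on the effects.}
Draw one more batch $Y$. Set $r=\sqrt{2\log(k/(\zeta\delta))}$, $D=\{x:|Y_x|>r\}$, and $S=[k]\setminus D$. Except with probability $\zeta\delta$, the signs on $D$ are identified correctly and $\|\theta_S\|_\infty\le2r$. On this event, what remains is a symmetric problem on $S$.
\begin{itemize}
\item If $D$ is empty, or the task is to find an optimal policy, it is the original problem on $S$.
\item For the other two tasks, nothing remains if $D$ contains both signs.
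\item If $D$ is nonempty and has only positive effects, existence reduces to deciding whether $\theta_S$ has a negative entry. Improvement reduces to finding $w^-$ with $\langle w^-,\theta_S\rangle<0$, or returning $0$ if there is none. The negative case is symmetric.
\end{itemize}
A correct answer to the remaining problem extends to a correct answer to the original problem, and a correct answer to the original problem restricts to one for the remaining problem. Given a benchmark algorithm for $\theta$, we can simulate its data on $D$ with means $\theta_D$ and restrict its answer. So the remaining instance has complexity at most $n$. We apply the first part to fresh data with $R=2r$. Both failure probabilities grow by at most $\zeta\delta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:harm}}\label{app:harm}

Assume $H(\tau)=H_+(\tau)$. Take $\eta^2=\kappa/L$ for a small constant $\kappa$, and let $c<\kappa$. Then $h=\eta/\sqrt n$ is not actionable. Define $S,m,\bar\theta,\sigma,U,\lambda$ as in the proof of Theorem~\ref{thm:main}, and let $\theta'=\theta-0.1\cdot\mathbf 1_S/\sqrt m$. By \eqref{eq:drift}, its mean on $S$ satisfies
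\[
\mu'\le-\frac{\sigma^2}{2\eta}-\frac1{20\sqrt m}.
\]
The shift changes probabilities by at most $0.05$. So under $\theta'$, the algorithm returns a policy with $w^+\ne0$ with probability at least $0.55$. By invariance, its expected gain is unchanged if we randomly permute the entries on $S$. We use this as a prior.

Except with probability $ke^{-4L}$, we have $|Y_x-\mu'|\le\lambda$ on $S$. For such data, exchanging the positions of two entries $\theta'_i,\theta'_j$ changes the log-likelihood by at most $2\lambda|\theta'_i-\theta'_j|$. The posterior of each centered effect is thus the law of $U$ reweighted by $e^f$, where $f$ is $2\lambda$-Lipschitz. Extend $f$ to $\R$ with the same Lipschitz constant and normalize $f(0)=0$. By Lemma~\ref{lem:tilt}, each posterior mean on $S$ is at most $\mu'+4\lambda\sigma^2\le-\eta/\sqrt k$. The effects outside $S$ are at most $-\eta$.

Set $w^+=0$ when no policy is returned. Since $w^+\in\{0,1\}^k$ and no effect exceeds $\eta$,
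\[
\E\langle w^+,\theta'\rangle\le-\frac{\eta}{2\sqrt k}+k^2\eta e^{-4L}<0.
\]
Taking $\tau'=\theta'/\sqrt n$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\sigma_x$ be the standard deviation of one treated-minus-control difference, and put $\theta_x=\sqrt n\,\tau_x/\sigma_x$. The data consist of $Y\sim\N(\theta,I)$ and an independent component whose law we hold fixed.

\paragraph{Part (a).}
Fix a mixed instance that the algorithm solves. Let $\rho^2=\kappa/\sqrt{kL}$, $s=4\rho^2\sqrt L$, and $r=\rho^2/(1+\rho^2)$. For a policy, put $v_x=\sigma_xw_x^+$, and call its positive side \emph{weak} if $\langle v,\theta\rangle\le0.1\sqrt r\|v\|_2$.

Draw $\theta'\sim\N(\theta-s\mathbf 1,\rho^2I)$. The KL divergence of the new data law from the old one is at most $ks^2/2+k\rho^4/4\le9\kappa^2$. For small $\kappa$, their total variation distance is at most $0.01$. The posterior of $\theta'$ is Gaussian with covariance $rI$ and mean $\theta-s\mathbf 1+r(Y-\theta+s\mathbf 1)$. Except with probability $0.01$, this mean is at most $\theta$ in every coordinate. In that case, a policy with a weak positive side is wrong with posterior probability at least $\Phi(-0.1)>0.46$.

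By validity, such a policy is returned under $\theta$ with probability at most $\delta/0.46+0.02\le0.24$. The same holds for the negative side. Thus a policy with neither side weak is returned with probability at least $1-2\delta-0.48>0.3$.

Run the algorithm on $\lceil4L\rceil$ batches. On $\lceil1600L/r\rceil$ fresh batches, compute the $z$-statistics for both gains of each returned policy. Return a policy for which both exceed $2\sqrt L$, and abstain if there is none. A nonpositive gain passes with probability at most $e^{-2L}$, so the error probability is at most $10Le^{-2L}\le\beta$. A side that is not weak has expected $z$-statistic at least $4\sqrt L$, so the abstention probability is at most $0.7^{4L}+2e^{-2L}\le\beta$.

\paragraph{Part (b).}
Let $m=k-1$, $\sigma_x=3^x$, and $\Delta^2=K_\delta/\sqrt k$ for a large constant $K_\delta$. The class consists of the instances with $\tau_k/\sigma_k=-k$ and $\tau_x/\sigma_x=\pm\Delta$ for $x\le m$, where at most $\delta m/16$ of these signs are negative.

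With one sample, $\sum_{x\le m}((Y_x-\Delta)^2-1)$ has mean $\Sigma=\sum_{x\le m}(\theta_x-\Delta)^2$ and variance $2m+4\Sigma$. On the class, $\Sigma\le\delta m\Delta^2/4$. If more than $\delta m/2$ of these effects are nonpositive, then $\Sigma\ge\delta m\Delta^2/2$. By Chebyshev's inequality, a threshold test separates these two cases with error at most $\delta/2$. If it indicates the first case and $Y_k<-k/2$, assign control to type $k$ and treatment to a uniformly random other type. Otherwise abstain. For large $k$, this solves the class at level $\delta$.

For the lower bound, make each sign negative independently with probability $\delta/20$. The instance lies in the class with probability $1-o(1)$. Let $n\le c_\delta\sqrt k/\log k$ with $c_\delta$ small. With probability $1-o(1)$, we have $|Y_x|\le3\sqrt{\log k}$ for all $x\le m$, and each sign then has posterior probability in $[\delta/40,1/2]$ of being negative. Since $3^x>\sum_{y<x}3^y$, a treated set has positive gain only if its largest element in $[m]$ exists and has positive effect. Every answer is therefore wrong with posterior probability at least $\delta/40$. An algorithm solving the class at level $\delta/50$ would err with probability at least $(1-\delta/50-o(1))\delta/40>\delta/50$, a contradiction. \hfill$\square$

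\section{Helper Lemmas}\label{app:helpers}

Write $\phi$ for the standard Gaussian density.

\begin{lemma}[Permutation mixtures]\label{lem:perm}
Suppose the entries of $\theta\in\R^m$ lie in an interval of length $d\le1$. Let $M_\theta$ be the law of a uniformly permuted draw from $\N(\theta,I)$, let $\phi_i=\phi(\cdot-\theta_i)$, and let $f=m^{-1}\sum_i\phi_i$. Then $\KL(M_\theta\|f^{\otimes m})\le2d^2\log(em)$ and $\TV(M_\theta,f^{\otimes m})\le d\sqrt{\log(em)}$.
\end{lemma}
\begin{proof}
Let $f_j$ be the average of $j$ of the $\phi_i$, sampled without replacement. Apply the chain rule, and use convexity to condition on the indices already drawn. This gives
\[
\KL(M_\theta\|f^{\otimes m})\le\sum_{j=1}^m\E\chi^2(f_j\|f)\le\sum_{j=1}^m\frac1j\max_i\chi^2(\phi_i\|f).
\]
The second step holds because sampling without replacement does not increase the variance of a mean. By convexity, $\chi^2(\phi_i\|f)\le e^{d^2}-1\le2d^2$. Pinsker's inequality gives the second claim.
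\end{proof}

\begin{lemma}[Moment comparison; see \citealp{WY}]\label{lem:moments}
Let $U,U'$ each be a bounded variable plus an independent Gaussian of variance in $[0,1/2]$. Let $f,f'$ be the densities obtained by adding independent standard Gaussian noise, and set $D=\sum_{j\ge1}(\E U^j-\E U'^j)^2/j!$. Then $\TV(f,f')\le\sqrt D/2$. If $\E U=0$, then $\KL(f'\|f)\le e^{\Var(U)/2}D$.
\end{lemma}
\begin{proof}
Expanding $f(y)/\phi(y)=\E e^{yU-U^2/2}$ in Hermite polynomials gives $\int(f-f')^2/\phi=D$. The first claim follows by Cauchy--Schwarz. The second follows from $\KL\le\chi^2$ and Jensen's bound $f\ge e^{-\Var(U)/2}\phi$.
\end{proof}

\begin{lemma}[Reweighting]\label{lem:tilt}
Let $\E V=0$ and $|V|\le B$, where $8\lambda B\le1$. Reweight the law of $V$ in proportion to $e^{f(V)}$, where $|f(u)|\le2\lambda|u|$. The new law has density in $[1/2,2]$ with respect to the old one, and its mean is at most $4\lambda\Var V$.
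\end{lemma}
\begin{proof}
The density bound follows from $|f(V)|\le1/4$. The new mean is $\E[V(e^{f(V)}-1)]/\E e^{f(V)}\le2\lambda e^{1/2}\E V^2$.
\end{proof}

\begin{lemma}[{\citealp[Theorem 6.7]{Janson}}]\label{lem:chaos}
If $X$ is a polynomial of degree at most $4$ in jointly Gaussian variables, then $\PP[|X-\E X|>u\sqrt{\Var X}]\le e^{-c\sqrt u}$ for all $u\ge2$.
\end{lemma}

\end{document}
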